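\documentclass[10pt]{amsart}
\usepackage{hyperref,enumerate,amssymb,mathtools,amsthm,bm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\Gle}{\Gamma^{\le}}

\begin{document}
\title[Quantum optimal transport of many copies]{On Quantum Optimal Transport of Many Copies and the Quantum Chernoff Bound}
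\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the quantum Monge--Kantorovich problem when the prescribed marginals are tensor powers. We prove that the SWAP-fidelity of Cole, Eckstein, Friedland and \.Zyczkowski lies between $1-\frac12\|\rho-\sigma\|_1$ and $\min_{0\le s\le1}\tr\rho^s\sigma^{1-s}$, and that its regularization is the quantum Chernoff bound. The lower estimate comes from a quantum version of the maximal coupling lemma. We then treat an arbitrary bounded operator $K\ge0$ and any number of marginals. The largest expectation of $K^{\otimes N}$ over all couplings of $N$ copies of the marginals has an exponential rate, and we give a single-copy formula for it. The formula is a multiplicative form of Kantorovich duality, in which the sum of the potentials is replaced by their tensor product. It yields the exact large deviation rate for observing a cost below the optimal one, for every nonnegative cost operator. It also yields an asymptotic Uhlmann theorem with several prescribed marginals, and the exact exponent of the $d$-partite transport cost defined by the symmetric subspace.
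\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\subsection{Classical and quantum optimal transport of many copies}
Let $p,q$ belong to the simplex $\Pi_n$ of probability vectors. The simplest transport problem asks for random variables $X,Y$ with distributions $p,q$ that agree as often as possible. It is solved by the maximal coupling lemma:
\begin{equation}\label{clcoupl}
\max\mathbb P(X=Y)=\sum_{i=1}^n\min(p_i,q_i)=1-\tfrac12\|p-q\|_1.
\end{equation}
This identity connects transport with statistics. For $p^{\otimes N}$ and $q^{\otimes N}$, the $N$-th root of \eqref{clcoupl} tends to the Chernoff quantity $\min_{0\le s\le 1}\sum_ip_i^sq_i^{1-s}$. For a general cost one can ask for the largest probability, over all couplings of $p^{\otimes N}$ and $q^{\otimes N}$, that the average cost is at most $t$. Yu and Tan \cite{YT19}, and Yu \cite{Yu19} on Polish spaces, showed that below the optimal cost this probability decays exponentially. Its rate is the infimum of $\max\big(D(p'\|p),D(q'\|q)\big)$ over all $p',q'$ whose transport cost is at most $t$, where $D$ is the relative entropy.

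We consider the quantum transport problem in the form studied by Cole, Eckstein, Friedland and \.Zyczkowski \cite{CEFZ,FECZ}; see also \cite{GMP16,CHW19,ZYYY}. Let $\brho=(\rho_1,\ldots,\rho_d)$ be states on $\cH_1,\ldots,\cH_d$, and let $\Gamma^Q(\brho)$ be the set of their couplings, that is, of the states on $\otimes_j\cH_j$ with these marginals. A cost operator $C$ defines
\begin{equation*}
\rT^Q_C(\brho)=\inf_{\omega\in\Gamma^Q(\brho)}\tr C\omega .
\end{equation*}
The main example has $d=2$ and $C^Q=\frac12(\I-S)$, where $S$ is the SWAP operator. It is equivalent to study the \emph{SWAP-fidelity}
\begin{equation*}
\rF_S(\rho,\sigma)=\max_{\omega\in\Gamma^Q(\rho,\sigma)}\tr S\omega=1-2\,\rT^Q_{C^Q}(\rho,\sigma).
\end{equation*}

It was conjectured in \cite{FECZ} that the square root of $\rT^Q_{C^Q}$ is a distance, and that it decreases under quantum channels. M\"uller-Hermes \cite{MH22} disproved the second conjecture and Miller \cite{Mil26a} the first. Gao, Ji and Yu \cite{GJY26} showed that, beyond qubits, no other fixed cost operator restores the triangle inequality. Earlier, Zhou, Yu, Ying and Ying \cite{ZYYY} had ruled out a literal quantum analogue of \eqref{clcoupl}. These results leave open what the quantum transport cost measures. It is known \cite{ZYYY}, \cite[Proposition 2.6]{CEFZ} that $\rF_S$ is supermultiplicative and that
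\begin{equation}\label{oldbounds}
\rF\le\rF_S\le\sqrt{\rF},\qquad \rF(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1^2.
\end{equation}
This determines the decay exponent of $\rF_S$ on tensor powers only up to a factor of two.

Our first result identifies this exponent. Let
\begin{equation*}
\rQ_s(\rho,\sigma)=\tr\rho^s\sigma^{1-s},\qquad \rQ(\rho,\sigma)=\min_{0\le s\le1}\rQ_s(\rho,\sigma).
\end{equation*}
The number $-\log\rQ$ is the optimal error exponent for discriminating between $\rho$ and $\sigma$ \cite{ACM07,NS09}. We prove that
\begin{equation}\label{introA}
1-\tfrac12\|\rho-\sigma\|_1\le\rF_S(\rho,\sigma)\le\rQ(\rho,\sigma)
=\lim_{N\to\infty}\rF_S(\rho^{\otimes N},\sigma^{\otimes N})^{1/N}.
\end{equation}
Thus the classical connection between transport and hypothesis testing holds for all pairs of quantum states.

Our second result concerns every cost and any number of marginals. For a bounded operator $K\ge0$ and $\theta\in\Pi_d$ put
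$K_\theta=\big(\otimes_j\rho_j^{\theta_j/2}\big)K\big(\otimes_j\rho_j^{\theta_j/2}\big)$. We prove that
\begin{multline}\label{introB}
\lim_{N\to\infty}\Big(\sup_{\omega\in\Gamma^Q(\rho_1^{\otimes N},\ldots,\rho_d^{\otimes N})}\tr K^{\otimes N}\omega\Big)^{1/N}\\
=\min_{\theta\in\Pi_d}\ \min\Big\{\prod_{j=1}^d\|D_j\|_{1/\theta_j}:\ D_j\ge0,\ \ D_1\otimes\cdots\otimes D_d\ge K_\theta\Big\}.
\end{multline}
If $K=\I-C$ with $0\le C\le\I$, then the supremum is the best probability of never observing $C$ in $N$ trials. For $N=1$ it equals $1-\rT^Q_C(\brho)$. The couplings on the left may be entangled across all copies, while the right side involves one copy only. The choice $K=e^{-\beta C}$ gives a quantum counterpart of the theorem of Yu and Tan. To our knowledge, neither \eqref{introA} nor \eqref{introB} was known.

\subsection{A short overview of the main results}
Section \ref{sec:prel} fixes the notation and collects the tools. Section \ref{sec:swap} proves \eqref{introA}, and determines $\rF_S(\rho^{\otimes N},\sigma^{\otimes N})$ within a factor $O(\sqrt N)$. Its main step is Lemma \ref{maxcoupl}: two mixed states can be split into pairs of weighted pure states without increasing their total trace distance. The proof uses Jordan's lemma on two projections, which was applied to flat states in \cite{VTH25}.

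Section \ref{sec:dual} proves \eqref{introB} and an extension to operators $K$ that are not positive. Section \ref{sec:ldp} derives the large deviation rate and shows, in finite dimension, that it is positive exactly below $\rT^Q_C$. Section \ref{sec:dpar} computes the exponential rate of the largest fidelity between two $d$-partite states with prescribed marginals. It then gives the exponent of the $d$-partite cost of \cite[Section 7]{CEFZ}.

Several ideas in Section \ref{sec:dual} have precedents. For diagonal data, the agreement of \eqref{introB} with the entropic formula is a case of the forward--reverse Brascamp--Lieb duality \cite{LCCV18}. The inner minimum in \eqref{introB} is modelled on Pisier's factorization norms \cite{Pis98}. For a pair of norms arising in quantum soft covering, Li, Qiu and Zhang \cite{LQZ26} showed that the growth rate of the $K$-functional on tensor powers is Legendre dual to a complex interpolation norm. Our identity \eqref{legendre} is of this kind. We prove it by constructing couplings, which allows any number of marginals and gives an explicit convex program.

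We treat only the event that the cost is smaller than optimal. The opposite tail, which is also found in \cite{Yu19} in the classical case, remains open.

\section{Preliminary results}\label{sec:prel}
In this section we relax the marginal conditions to inequalities and introduce the two sides of our duality.

\subsection{Notation}
We write $[d]=\{1,\ldots,d\}$, and $\Omega_n$ for the set of $n\times n$ density matrices. Hilbert spaces are complex and separable. The Schatten norms are denoted by $\|\cdot\|_p$, with $1/0=\infty$. For $\rho\ge0$, the operator $\rho^0$ is the projection on the support of $\rho$.

Let $\cH=\otimes_{j=1}^d\cH_j$ and $\cH'=\otimes_{j=1}^d\cH'_j$. The $j$-th marginal of a trace class operator $\omega$ is $\omega_j$. We view $\cH^{\otimes N}$ as the $d$-partite space $\otimes_j\cH_j^{\otimes N}$. For a tuple $\brho$ of positive trace class operators and for $t\in(0,\infty)^d$ let
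\begin{equation*}
\brho^{\otimes N}=(\rho_j^{\otimes N})_{j},\qquad t\brho=(t_j\rho_j)_{j},\qquad
\brho^{\theta}=\otimes_j\rho_j^{\theta_j},\qquad t^\theta=\prod_jt_j^{\theta_j}.
\end{equation*}
The first two objects are tuples, and $\brho^\theta$ is an operator on $\cH$.

Besides H\"older's inequality for Schatten norms, we use three facts about positive semidefinite matrices.
\begin{enumerate}[(F1)]
\item If $A\le B$ and $0<s\le1$, then $A^s\le B^s$ (L\"owner--Heinz, see \cite{Bha07}).
\item If $\theta_j>0$ and $\sum_j\theta_j=1$, then $\btau\mapsto\otimes_j\tau_j^{\theta_j}$ is concave in the operator order (Lieb \cite{Lie73}, Ando \cite{And79}). In particular $\rQ_s$ is jointly concave for $0<s<1$.
\item $\left[\begin{smallmatrix}A&X\\X^\dagger&B\end{smallmatrix}\right]\ge0$ if and only if $X=A^{1/2}VB^{1/2}$ for a contraction $V$ \cite{Bha07}.
\end{enumerate}

\subsection{Subcouplings and overlaps}
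Let $\Gle(\brho)$ be the set of all $\omega\ge0$ with $\omega_j\le\rho_j$ for $j\in[d]$. We call its elements \emph{subcouplings}. They are supported in the range of $\brho^0$.

\begin{lemma}\label{subc}\
\begin{enumerate}[(a)]
\item If $\brho$ is a tuple of states and $\omega\in\Gle(\brho)$, then $\omega+\otimes_jA_j\in\Gamma^Q(\brho)$ for some $A_j\ge0$.
\item If $\omega\ge0$ and $Y=\otimes_jY_j$ with contractions $Y_j$, then $(Y\omega Y^\dagger)_j\le Y_j\omega_jY_j^\dagger$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $c=1-\tr\omega$. If $c=0$, then $\omega$ is a coupling. Otherwise add $c^{1-d}\otimes_j(\rho_j-\omega_j)$.

(b) For $A\ge0$ on $\cH_j$ we have $Y^\dagger(A\otimes\I)Y\le Y_j^\dagger AY_j\otimes\I$. Take the trace against $\omega$.
\end{proof}

For a bounded $K:\cH'\to\cH$ and positive trace class $\omega,\omega'$ define
\begin{equation*}
u_K(\omega,\omega')=\|\omega^{1/2}K\omega'^{1/2}\|_1=\tr\big(\omega'^{1/2}K^\dagger\omega K\omega'^{1/2}\big)^{1/2}.
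\end{equation*}
In each argument $u_K$ is nondecreasing, subadditive and homogeneous of degree $1/2$, because $A\mapsto\tr A^{1/2}$ has these properties. It is multiplicative under tensor products and continuous in the trace norm. By the polar decomposition, $\|AKB\|_1=u_K(A^\dagger A,BB^\dagger)$. Put
\begin{equation*}
U_N(K;\brho,\bsig)=\sup\big\{u_{K^{\otimes N}}(\omega,\omega'):\ \omega\in\Gle(\brho^{\otimes N}),\ \omega'\in\Gle(\bsig^{\otimes N})\big\}.
\end{equation*}
For states, Lemma \ref{subc}(a) allows us to replace $\Gle$ by $\Gamma^Q$. If $K\ge0$, then $u_K(\omega,\omega')^2\le(\tr K\omega)(\tr K\omega')$, with equality for $\omega'=\omega$. Hence, for states,
\begin{equation}\label{GU}
U_N(K;\brho,\brho)=\sup_{\omega\in\Gamma^Q(\brho^{\otimes N})}\tr K^{\otimes N}\omega\qquad(K\ge0).
\end{equation}
Tensor products of subcouplings give $U_{N+M}\ge U_NU_M$. If $U_1=0$, then $\brho^0K\bsig^0=0$ and every $U_N$ vanishes. Otherwise Fekete's lemma applies. In both cases
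\begin{equation}\label{fekete}
\lim_{N\to\infty}U_N^{1/N}=\sup_NU_N^{1/N}.
\end{equation}

\subsection{Domination by product operators}
For $\theta\in\Pi_d$ let
\begin{equation*}
\cD_\theta=\{D_1\otimes\cdots\otimes D_d:\ D_j\ge0,\ \|D_j\|_{1/\theta_j}\le1\}.
\end{equation*}
We use the same symbol on $\cH$ and on $\cH'$. For $\theta,\eta\in\Pi_d$ define
\begin{align*}
\nu_\theta(X)&=\inf\{\lambda\ge0:\ X\le\lambda D\text{ for some }D\in\cD_\theta\},\\
\nu_{\theta,\eta}(X)&=\inf\Big\{\lambda\ge0:\ \begin{bmatrix}\lambda D&X\\X^\dagger&\lambda D'\end{bmatrix}\ge0\text{ for some }D\in\cD_\theta,\ D'\in\cD_\eta\Big\}.
\end{align*}
In the first line $X\ge0$, and in the second $X:\cH'\to\cH$ is arbitrary.

Assume now that the spaces are finite-dimensional, so that both infima are attained. Let $\cT_\theta$ be the set of tuples $\btau$ of density matrices in which $\tau_j$ is maximally mixed whenever $\theta_j=0$. The map $\btau\mapsto\btau^\theta$ sends $\cT_\theta$ into $\cD_\theta$. It is continuous, and it is concave by (F2). Every element of $\cD_\theta$ lies below some $\btau^\theta$. Therefore
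\begin{equation*}
\cA_\theta=\{A:\ 0\le A\le D\text{ for some }D\in\cD_\theta\}
\end{equation*}
is compact and convex. For $X\ne0$, the value $\nu_\theta(X)$ is given by the convex program
\begin{equation}\label{convprog}
1/\nu_\theta(X)=\max\{\mu:\ \mu X\le\btau^\theta,\ \btau\in\cT_\theta\}.
\end{equation}

\begin{lemma}\label{diagnu}
If $X\ge0$, then $\nu_{\theta,\theta}(X)\le\nu_\theta(X)$. In finite dimension equality holds.
\end{lemma}
\begin{proof}
If $X\le\lambda D$, then the block matrix with $D'=D$ dominates $\left[\begin{smallmatrix}X&X\\X&X\end{smallmatrix}\right]\ge0$. Conversely, evaluating a positive block matrix on the vectors $(x,-x)$ gives $X\le\lambda(D+D')/2$. In finite dimension $(D+D')/2\in\cA_\theta$.
\end{proof}

\section{The SWAP-fidelity and the quantum Chernoff bound}\label{sec:swap}
Denote by $\rF_S^{\rm sep}(\rho,\sigma)$ the maximum of $\tr S\omega$ over separable couplings. This variant is studied in \cite{TP25,Mil26b}. The main result of this section is the following theorem.

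\begin{theorem}\label{thmswap}
Let $\rho,\sigma\in\Omega_n$.
\begin{enumerate}[(a)]
\item We have
\begin{equation*}
1-\tfrac12\|\rho-\sigma\|_1\le\rF^{\rm sep}_S(\rho,\sigma)\le\rF_S(\rho,\sigma)\le\rQ(\rho,\sigma).
\end{equation*}
\item There is $c=c(\rho,\sigma)>0$ such that, for all $N$,
\begin{equation*}
\frac{c}{\sqrt N}\,\rQ(\rho,\sigma)^N\le\rF^{\rm sep}_S(\rho^{\otimes N},\sigma^{\otimes N})\le\rF_S(\rho^{\otimes N},\sigma^{\otimes N})\le\rQ(\rho,\sigma)^N.
\end{equation*}
\item If $\sigma=\rho^\top$ in some orthonormal basis, then $\rF_S(\rho,\sigma)=\rQ(\rho,\sigma)=\tr\rho^{1/2}\sigma^{1/2}$.
\end{enumerate}
\end{theorem}

\subsection{A quantum maximal coupling lemma}
\begin{lemma}\label{maxcoupl}
Let $\rho,\sigma\in\Omega_n$. There are finitely many numbers $p_k,q_k\ge0$ and rank-one projections $\psi_k,\phi_k$ such that
\begin{equation*}
\rho=\sum_kp_k\psi_k,\qquad\sigma=\sum_kq_k\phi_k,\qquad\|\rho-\sigma\|_1=\sum_k\|p_k\psi_k-q_k\phi_k\|_1.
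\end{equation*}
\end{lemma}
\begin{proof}
Let $\Delta^+$ and $\Delta^-$ be the positive and negative parts of $\rho-\sigma$, and put
\begin{equation*}
A=\rho+\Delta^-=\sigma+\Delta^+.
\end{equation*}
The range of $A$ contains the ranges of all four matrices, so we may assume that $A>0$. The matrices $A^{-1/2}\rho A^{-1/2}$ and $A^{-1/2}\sigma A^{-1/2}$ lie between $0$ and $\I$. Hence they are convex combinations of orthogonal projections, say $\sum_i\alpha_iP_i$ and $\sum_j\beta_jR_j$.

Fix $i,j$. Jordan's lemma on two projections \cite{Hal69} gives mutually orthogonal projections $E_{ijl}$ with $\sum_lE_{ijl}=\I$, each commuting with $P_i$ and $R_j$, such that $P_iE_{ijl}$ and $R_jE_{ijl}$ have rank at most one. For $k=(i,j,l)$ define the positive semidefinite matrices
\begin{align*}
\rho_k&=\alpha_i\beta_jA^{1/2}P_iE_kA^{1/2},&\Delta^-_k&=\alpha_i\beta_jA^{1/2}(\I-P_i)E_kA^{1/2},\\
\sigma_k&=\alpha_i\beta_jA^{1/2}R_jE_kA^{1/2},&\Delta^+_k&=\alpha_i\beta_jA^{1/2}(\I-R_j)E_kA^{1/2}.
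\end{align*}
Then $\sum_k\rho_k=\rho$, $\sum_k\sigma_k=\sigma$ and $\sum_k\Delta_k^\pm=\Delta^\pm$. Moreover $\rho_k-\sigma_k=\Delta_k^+-\Delta_k^-$, so
\begin{equation*}
\sum_k\|\rho_k-\sigma_k\|_1\le\sum_k\tr(\Delta_k^++\Delta_k^-)=\|\rho-\sigma\|_1.
\end{equation*}
The reverse inequality is the triangle inequality. Since $\rho_k$ and $\sigma_k$ have rank at most one, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thmswap}}
(a) Take the decomposition of Lemma \ref{maxcoupl}. Pairing $p_k\psi_k-q_k\phi_k$ with the unitary matrices $2\psi_k-\I$ and $\I-2\phi_k$ gives
\begin{equation}\label{puretest}
\|p_k\psi_k-q_k\phi_k\|_1\ge p_k+q_k-2\min(p_k,q_k)\tr\psi_k\phi_k.
\end{equation}
The matrix $\omega=\sum_k\min(p_k,q_k)\,\psi_k\otimes\phi_k$ is a separable subcoupling. Recall that $\tr S(A\otimes B)=\tr AB$. Summing \eqref{puretest} over $k$ gives $\tr S\omega\ge1-\frac12\|\rho-\sigma\|_1$. By Lemma \ref{subc}(a) we can complete $\omega$ to a separable coupling by adding $A_1\otimes A_2$, and $\tr A_1A_2\ge0$. This proves the first inequality. The second is clear.

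For the third, fix $0<s<1$. Let $x=\sum_i\sqrt{\lambda_i}\,e_i\otimes f_i$ be the Schmidt decomposition of a vector of any norm, and let $\rho_x,\sigma_x$ be the marginals of $|x\rangle\langle x|$. Put $a_{ij}=\lambda_i^{s/2}\lambda_j^{(1-s)/2}|\langle e_i|f_j\rangle|$. Then
\begin{equation*}
\langle x|S|x\rangle=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,\langle e_i|f_j\rangle\langle f_i|e_j\rangle\le\sum_{i,j}a_{ij}a_{ji}\le\sum_{i,j}a_{ij}^2=\rQ_s(\rho_x,\sigma_x).
\end{equation*}
The function $\rQ_s$ is concave by (F2) and homogeneous of degree one, so it is superadditive. Writing a coupling as $\omega=\sum_k|x_k\rangle\langle x_k|$, we obtain $\tr S\omega\le\rQ_s(\rho,\sigma)$. The cases $s=0,1$ follow by continuity.

(b) The last inequality follows from (a), since $\rQ_s$ is multiplicative. For the first we may assume that $\rQ>0$. Let $\rho=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_j\mu_j|f_j\rangle\langle f_j|$ be spectral decompositions. Nussbaum and Szko\l a \cite{NS09} proved that
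\begin{equation}\label{NS}
1-\tfrac12\|\rho-\sigma\|_1\ge\tfrac12\sum_{i,j}\min(\lambda_i,\mu_j)|\langle e_i|f_j\rangle|^2.
\end{equation}
Let $s$ minimize $\rQ_s$. On the pairs $(i,j)$ with $\lambda_i\mu_j>0$, consider the probability distribution $\lambda_i^s\mu_j^{1-s}|\langle e_i|f_j\rangle|^2/\rQ$ and the random variable $\xi=\log(\lambda_i/\mu_j)$. Its mean is the derivative of $\log\rQ_s$ at $s$. Let $\xi_N$ be the sum of $N$ independent copies of $\xi$. Part (a) and \eqref{NS}, applied to the tensor powers, give
\begin{equation*}
\rF_S^{\rm sep}(\rho^{\otimes N},\sigma^{\otimes N})\ge\tfrac12\,\rQ^N\,\mathbb E\min\big(e^{(1-s)\xi_N},e^{-s\xi_N}\big).
\end{equation*}
The expectation is positive for every $N$. If $\mathbb E\xi=0$, then either $\xi=0$ almost surely, or the Berry--Esseen theorem applies. In both cases there are $a,c'>0$ with $\mathbb P(|\xi_N|\le a)\ge c'/\sqrt N$ for large $N$. The expectation is then at least $c'e^{-a}/\sqrt N$. If $\mathbb E\xi>0$, then $s=0$, and if $\mathbb E\xi<0$, then $s=1$. In these two cases the expectation tends to $1$ by the law of large numbers.

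(c) The vector $x=\sum_{i,j}(\rho^{1/2})_{ij}|i\rangle|j\rangle$ has marginals $\rho$ and $\rho^\top$, and $\langle x|S|x\rangle=\rQ_{1/2}(\rho,\rho^\top)$. Hence $\rQ_{1/2}\le\rF_S\le\rQ\le\rQ_{1/2}$.\qed

\subsection{Some consequences}
In terms of the transport cost, part (a) reads
\begin{equation}\label{costbounds}
\tfrac14\|\rho^{1/2}-\sigma^{1/2}\|_2^2\le\tfrac12\big(1-\rQ(\rho,\sigma)\big)\le\rT^Q_{C^Q}(\rho,\sigma)\le\tfrac14\|\rho-\sigma\|_1.
\end{equation}
For diagonal states the right side is the classical cost induced by $C^Q$. So \eqref{costbounds} extends the comparison of \cite[Theorem 4.3]{CEFZ} for this cost to noncommuting states. Since $\rQ\le\sqrt\rF$, it also improves the upper bound in \eqref{oldbounds}. The outer terms of (a) form the inequality of Audenaert et al.\ \cite{ACM07}, which we did not use.

By part (b), the regularized SWAP-fidelity equals $\rQ$. It is therefore monotone under quantum channels, although $\rF_S$ is not. Regularization matters already for $\rho=\I/2$ and $\sigma=\diag(9/10,1/10)$. There \cite[Theorem 4.3]{CEFZ} gives $\rF_S=2/5+1/\sqrt5\approx0.847$, while $\rQ\approx0.894$.

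Two isospectral qubit states are exchanged by a reflection of the Bloch ball, which is a transposition in a suitable basis. Thus part (c) contains the formula for isospectral qubits in \cite[Appendix B]{CEFZ} and extends it to every dimension.

\section{A multiplicative duality for quantum optimal transport}\label{sec:dual}
The main results of this section are the following two theorems. The first is \eqref{introB}. In both, the Hilbert spaces are separable and the states may be singular.

\begin{theorem}\label{thmmain}
Let $K\ge0$ be a bounded operator on $\cH$, and let $\brho$ be a tuple of states. Put
\begin{equation*}
\Lambda(K;\brho)=\inf_{\theta\in\Pi_d}\nu_\theta\big(\brho^{\theta/2}K\brho^{\theta/2}\big),\qquad
G_N=\sup_{\omega\in\Gamma^Q(\brho^{\otimes N})}\tr K^{\otimes N}\omega.
\end{equation*}
Then $G_N\le\Lambda(K;\brho)^N$ for all $N$, and $\lim_{N\to\infty}G_N^{1/N}=\Lambda(K;\brho)$. The value $\Lambda(K;\brho)$ is attained by some $\theta$ and some $D\in\cD_\theta$.
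\end{theorem}

\begin{theorem}\label{thmtwo}
Let $K:\cH'\to\cH$ be bounded, and let $\brho,\bsig$ be tuples of states on the factors of $\cH,\cH'$. Put $L(\theta,\eta)=\nu_{\theta,\eta}(\brho^{\theta/2}K\bsig^{\eta/2})$. Then
\begin{equation}\label{twoformula}
\lim_{N\to\infty}U_N(K;\brho,\bsig)^{1/N}=\sup_NU_N(K;\brho,\bsig)^{1/N}=\min_{\theta,\eta\in\Pi_d}L(\theta,\eta).
\end{equation}
In finite dimension, either $L\equiv0$ or $\log L$ is finite and convex.
\end{theorem}

By Lemma \ref{diagnu}, in finite dimension $\Lambda(K;\brho)$ is thus the minimum over $\Pi_d$ of a log-convex function, whose values are given by \eqref{convprog}.

In Subsections \ref{subsec:holder} and \ref{subsec:pd} the spaces are finite-dimensional, and the matrices $\rho_j,\sigma_j$ are positive definite with \emph{arbitrary} traces.

\subsection{A H\"older inequality for marginals and its converse}\label{subsec:holder}
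For $d=2$, the next lemma is closely related to Beigi's inequalities for weighted Schatten norms \cite{Bei13}.

\begin{lemma}\label{holder}
Let $\theta\in\Pi_d$, $\omega\in\Gle(\brho)$ and $A_j\ge0$. Then
\begin{equation}\label{holder1}
\tr\omega(A_1\otimes\cdots\otimes A_d)\le\prod_{j=1}^d\big\|\rho_j^{\theta_j/2}A_j\rho_j^{\theta_j/2}\big\|_{1/\theta_j}.
\end{equation}
Consequently $\tr\omega\,\brho^{-\theta/2}D\brho^{-\theta/2}\le t^\theta$ for all $\omega\in\Gle(t\brho)$ and $D\in\cD_\theta$.
\end{lemma}
\begin{proof}
If $\theta_j=0$, bound $A_j$ by $\|A_j\|_\infty\I$ and trace out $\cH_j$. So assume that all $\theta_j$ are positive. The $j$-th factor on the right equals $\|A_j^{1/2}\rho_j^{\theta_j}A_j^{1/2}\|_{1/\theta_j}$, which is nondecreasing in $\rho_j$ by (F1). It is therefore enough to prove \eqref{holder1} with $\omega_j$ in place of $\rho_j$.

By continuity and homogeneity we may assume that $\omega$ is a positive definite state, and that $A_j=\omega_j^{-\theta_j/2}\tau_j^{\theta_j}\omega_j^{-\theta_j/2}$ for density matrices $\tau_j$. The right side is then $1$. The left side is a function $\Phi(\btau)$ on $\cT_\theta$, which is concave by (F2). If $\tau_k=\omega_k$ for all $k\ne j$, then $A_k=\I$ for these $k$, and
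\begin{equation*}
\Phi(\btau)=\tr\omega_j^{1-\theta_j}\tau_j^{\theta_j}\le1,
\end{equation*}
with equality at $\tau_j=\omega_j$. Thus the relative interior point $(\omega_1,\ldots,\omega_d)$ of $\cT_\theta$ maximizes $\Phi$ in each variable separately. Since $\Phi$ is differentiable there, it is a critical point. By concavity it is a global maximum, so $\Phi\le1$.

For the last statement apply \eqref{holder1} to $t\brho$ and $A_j=\rho_j^{-\theta_j/2}D_j\rho_j^{-\theta_j/2}$.
\end{proof}

Define
\begin{equation*}
\cB_\theta=\{Z>0:\ \tr ZD\le1\text{ for all }D\in\cD_\theta\}.
\end{equation*}
A positive definite matrix satisfies all the inequalities \eqref{holder1} exactly when it has the form $\brho^{\theta/2}Z\brho^{\theta/2}$ with $Z\in\cB_\theta$. Such a matrix need not be a subcoupling. We show that its tensor powers are dominated by polynomially many rescaled subcouplings. The first step is a scaling lemma. Similar fixed point equations occur for the Petz--R\'enyi mutual information \cite{Bur24}.

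\begin{lemma}\label{scaling}
For every $Z\in\cB_\theta$ there is a tuple $\btau$ of positive definite matrices such that $\gamma=\btau^{\theta/2}Z\btau^{\theta/2}$ belongs to $\Gle(\btau)$.
\end{lemma}
\begin{proof}
If $\theta_j=0$, then $\gamma$ does not depend on the positive definite matrix $\tau_j$, and we can set $\tau_j=\gamma_j$ at the end. So only the indices with $\theta_j>0$ matter. If some $\theta_j=1$, then the assumption says that $Z_j\le\I$, and we take $\tau_j=\I$.

Otherwise, let $\btau$ maximize $\tr Z\btau^\theta$ on $\cT_\theta$, and let $c\le1$ be the maximum. Fix $j$ with $0<\theta_j<1$. Let $R$ be obtained from $\btau^{\theta/2}$ by replacing the $j$-th factor with $\I$, and let $Y=(RZR)_j$. Since $Z\ge\varepsilon\I$ for some $\varepsilon>0$, we have $Y>0$. The matrix $\tau_j$ maximizes $\tr Y\tau^{\theta_j}$ over all density matrices $\tau$, with value $c$. By H\"older's inequality and its case of equality, $c=\|Y\|_{1/(1-\theta_j)}$ and $Y=c\,\tau_j^{1-\theta_j}$. Hence $\tau_j>0$ and
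\begin{equation*}
\gamma_j=\tau_j^{\theta_j/2}Y\tau_j^{\theta_j/2}=c\,\tau_j\le\tau_j.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{converse}
Let $Z\in\cB_\theta$, $B=\brho^{\theta/2}Z\brho^{\theta/2}$ and $n=\sum_j\dim\cH_j$. For every $N$ there are $m\le(N+1)^{2n}$, vectors $t^{(l)}\in(0,\infty)^d$ and subcouplings $\omega^{(l)}\in\Gle(t^{(l)}\brho^{\otimes N})$, $l\in[m]$, such that
\begin{equation}\label{converse1}
B^{\otimes N}\le m\sum_{l=1}^m\big(t^{(l)}\big)^{-\theta}\,\omega^{(l)}.
\end{equation}
\end{lemma}
\begin{proof}
Take $\btau$ and $\gamma$ from Lemma \ref{scaling}. Then $B=R\gamma R^\dagger$ with $R=\brho^{\theta/2}\btau^{-\theta/2}$. Let $l$ run over all ways of choosing, for every $j$, an eigenvalue $\lambda_j$ of $\rho_j^{\otimes N}$ and an eigenvalue $\mu_j$ of $\tau_j^{\otimes N}$. Each of these two matrices has at most $(N+1)^{\dim\cH_j}$ distinct eigenvalues, which gives the bound on $m$. Let $P_j$ and $E_j$ be the spectral projections belonging to $\lambda_j$ and $\mu_j$. Put
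\begin{equation*}
t^{(l)}_j=\mu_j/\lambda_j,\qquad Y^{(l)}=\otimes_jP_jE_j,\qquad\omega^{(l)}=Y^{(l)}\gamma^{\otimes N}Y^{(l)\dagger}.
\end{equation*}
Then $R^{\otimes N}=\sum_l(t^{(l)})^{-\theta/2}Y^{(l)}$. For any matrices $X_1,\ldots,X_m$ we have $(\sum_lX_l)(\sum_lX_l)^\dagger\le m\sum_lX_lX_l^\dagger$, and this gives \eqref{converse1}. Finally, by Lemma \ref{subc}(b),
\begin{equation*}
\omega^{(l)}_j\le P_jE_j\tau_j^{\otimes N}E_jP_j=\mu_jP_jE_jP_j\le\mu_jP_j\le t_j^{(l)}\rho_j^{\otimes N}.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{separation}
For every $X:\cH'\to\cH$,
\begin{equation*}
\nu_{\theta,\eta}(X)\le\sup\{u_X(Z,Z'):\ Z\in\cB_\theta,\ Z'\in\cB_\eta\}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $0<\lambda<\nu_{\theta,\eta}(X)$. The matrices $\left[\begin{smallmatrix}\lambda A&X\\X^\dagger&\lambda A'\end{smallmatrix}\right]$ with $A\in\cA_\theta$ and $A'\in\cA_\eta$ form a compact convex set that is disjoint from the positive semidefinite cone. So some $W\ge0$ has a negative inner product with all of them. Adding a small multiple of $\I$, we may assume that
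\begin{equation*}
W=\begin{bmatrix}Z&-Y\\-Y^\dagger&Z'\end{bmatrix}>0.
\end{equation*}
Let $a=\max_{A\in\cA_\theta}\tr ZA$ and $a'=\max_{A'\in\cA_\eta}\tr Z'A'$. Both numbers are positive. By (F3), $Y=Z^{1/2}VZ'^{1/2}$ for a contraction $V$. Hence
\begin{equation*}
2\lambda\sqrt{aa'}\le\lambda(a+a')<2\,\mathrm{Re}\tr Y^\dagger X\le2u_X(Z,Z').
\end{equation*}
Thus $u_X(Z/a,Z'/a')>\lambda$, where $Z/a\in\cB_\theta$ and $Z'/a'\in\cB_\eta$.
\end{proof}

\subsection{Proofs of Theorems \ref{thmmain} and \ref{thmtwo} for positive definite marginals}\label{subsec:pd}
We may assume that $K\ne0$. For $r\in\R^d$ write $e^r=(e^{r_1},\ldots,e^{r_d})$. Using \eqref{fekete}, define
\begin{align*}
v(r,r')&=\lim_{N\to\infty}\tfrac1N\log U_N(K;e^r\brho,e^{r'}\bsig)=\sup_N\tfrac1N\log U_N(K;e^r\brho,e^{r'}\bsig),\\
h(\theta,\eta)&=\sup_{r,r'\in\R^d}\big(v(r,r')-\tfrac12\,\theta\cdot r-\tfrac12\,\eta\cdot r'\big).
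\end{align*}
Here $v>-\infty$, because $U_1>0$. We claim that
\begin{equation}\label{legendre}
\log L(\theta,\eta)=h(\theta,\eta)\qquad\text{for all }\theta,\eta\in\Pi_d.
\end{equation}

Fix $\theta,\eta$ and write $L=L(\theta,\eta)$. By (F3) there are $D\in\cD_\theta$, $D'\in\cD_\eta$ and a contraction $V$ such that
\begin{equation*}
K=L\,\brho^{-\theta/2}D^{1/2}\,V\,D'^{1/2}\bsig^{-\eta/2}.
\end{equation*}
Let $\omega\in\Gle(e^{Nr}\brho^{\otimes N})$ and $\omega'\in\Gle(e^{Nr'}\bsig^{\otimes N})$. Schatten norms are multiplicative, so Lemma \ref{holder} applies to $D^{\otimes N}$ and $D'^{\otimes N}$. It gives
\begin{align*}
u_{K^{\otimes N}}(\omega,\omega')&\le L^N\,\big\|\omega^{1/2}(\brho^{-\theta/2}D^{1/2})^{\otimes N}\big\|_2\,\big\|(D'^{1/2}\bsig^{-\eta/2})^{\otimes N}\omega'^{1/2}\big\|_2\\
&\le L^Ne^{N(\theta\cdot r+\eta\cdot r')/2}.
\end{align*}
Hence $v$ is finite and $h(\theta,\eta)\le\log L$.

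For the reverse inequality let $X=\brho^{\theta/2}K\bsig^{\eta/2}$, $Z\in\cB_\theta$ and $Z'\in\cB_\eta$. Then $u_X(Z,Z')=u_K(B,B')$, where $B=\brho^{\theta/2}Z\brho^{\theta/2}$ and $B'=\bsig^{\eta/2}Z'\bsig^{\eta/2}$. Apply Lemma \ref{converse} to $B$ and to $B'$, and mark the data for $B'$ with a tilde. By multiplicativity, monotonicity, subadditivity and homogeneity of $u$,
\begin{equation*}
u_X(Z,Z')^N\le\sqrt{m\tilde m}\,\sum_{l=1}^m\sum_{k=1}^{\tilde m}\big(t^{(l)}\big)^{-\theta/2}\big(\tilde t^{(k)}\big)^{-\eta/2}\,u_{K^{\otimes N}}\big(\omega^{(l)},\tilde\omega^{(k)}\big).
\end{equation*}
Writing $t^{(l)}=e^{Nr}$ and $\tilde t^{(k)}=e^{Nr'}$, we see that each summand is at most $e^{Nh(\theta,\eta)}$. The product $m\tilde m$ grows polynomially in $N$. Taking $N$-th roots gives $u_X(Z,Z')\le e^{h(\theta,\eta)}$. Lemma \ref{separation} now yields $\log L\le h(\theta,\eta)$, and \eqref{legendre} follows. In particular $\log L$ is convex, and $v(0,0)\le\log L$ everywhere.

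It remains to find $\theta,\eta$ for which equality holds. The function $v$ is nondecreasing in each coordinate, and
\begin{equation}\label{shift}
v(r+c\mathbf 1,r'+c'\mathbf 1)=v(r,r')+\tfrac12(c+c'),\qquad c,c'\in\R,
\end{equation}
where $\mathbf 1=(1,\ldots,1)$. Hence $v$ is Lipschitz. The tensor product of elements of $\Gle(e^{Nr}\brho^{\otimes N})$ and $\Gle(e^{Ns}\brho^{\otimes N})$ is a subcoupling of $(e^{(r+s)/2}\brho)^{\otimes2N}$, and the same holds for $\bsig$. So $v$ is midpoint concave, and therefore concave.

Let $(\theta/2,\eta/2)$ be a supergradient of $v$ at the origin. Its coordinates are nonnegative by monotonicity, and \eqref{shift} gives $\sum_j\theta_j=\sum_j\eta_j=1$. By the definition of a supergradient, $h(\theta,\eta)=v(0,0)$. Together with \eqref{legendre}, this proves \eqref{twoformula}.

If $K\ge0$ and $\bsig=\brho$, then $L(\theta,\eta)=L(\eta,\theta)$. By convexity the minimum of $L$ is attained with $\theta=\eta$. Lemma \ref{diagnu} gives
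\begin{equation}\label{posformula}
\sup_NU_N(K;\brho,\brho)^{1/N}=\min_{\theta\in\Pi_d}\nu_\theta\big(\brho^{\theta/2}K\brho^{\theta/2}\big).
\end{equation}
For states this is Theorem \ref{thmmain}, by \eqref{GU} and \eqref{fekete}.\qed

\subsection{Singular marginals and infinite dimension}
We now prove both theorems in general. Let $P_{j,m}$ be the spectral projection of $\rho_j$ for the eigenvalues that are at least $1/m$. Put $P^{(m)}=\otimes_jP_{j,m}$ and $\brho_m=(P_{j,m}\rho_j)_j$. Define $P'^{(m)}$ and $\bsig_m$ in the same way. For large $m$, Subsection \ref{subsec:pd} applies to $\brho_m$, $\bsig_m$ and $P^{(m)}KP'^{(m)}$ on the ranges of these projections. Denote the corresponding function $L$ by $L_m$. Compressing the block matrix in the definition of $\nu_{\theta,\eta}$ shows that $L_m\le L$.

Let $\omega\in\Gle(\brho^{\otimes N})$. Its compression by $(P^{(m)})^{\otimes N}$ belongs to $\Gle(\brho_m^{\otimes N})$ by Lemma \ref{subc}(b), and tends to $\omega$ in the trace norm. The same holds for $\omega'\in\Gle(\bsig^{\otimes N})$. By continuity of $u$,
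\begin{equation}\label{genupper}
U_N(K;\brho,\bsig)\le L(\theta,\eta)^N\qquad\text{for all }N,\theta,\eta.
\end{equation}

Conversely, let $\lambda=\sup_NU_N(K;\brho,\bsig)^{1/N}\le\|K\|_\infty$. Subcouplings of the truncated marginals are subcouplings of the original ones, so $\min L_m\le\lambda$. Thus there are $\theta^{(m)},\eta^{(m)}\in\Pi_d$, $D^{(m)}\in\cD_{\theta^{(m)}}$ and $D'^{(m)}\in\cD_{\eta^{(m)}}$, extended by zero, such that
\begin{equation}\label{truncblock}
\begin{bmatrix}\lambda D^{(m)}&X_m\\X_m^\dagger&\lambda D'^{(m)}\end{bmatrix}\ge0,\qquad X_m=\brho_m^{\theta^{(m)}/2}K\bsig_m^{\eta^{(m)}/2}.
\end{equation}
All tensor factors of $D^{(m)}$ and $D'^{(m)}$ are contractions. Pass to a subsequence along which $\theta^{(m)}\to\theta$, $\eta^{(m)}\to\eta$, and these factors converge in the weak operator topology to $D_j$ and $D'_j$. Testing on product vectors shows that $D^{(m)}\to D=\otimes_jD_j$ and $D'^{(m)}\to D'=\otimes_jD'_j$ weakly. Testing on eigenvectors shows that $X_m\to\brho^{\theta/2}K\bsig^{\eta/2}$ weakly.

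We check that $D\in\cD_\theta$. Clearly $0\le D_j\le\I$. If $\theta_j>0$ and $p>1/\theta_j$, then $\|D_j^{(m)}\|_p\le1$ for large $m$. Schatten norms are weakly lower semicontinuous, so $\|D_j\|_p\le1$. Letting $p$ decrease to $1/\theta_j$ gives $\|D_j\|_{1/\theta_j}\le1$. In the same way $D'\in\cD_\eta$.

The limit of \eqref{truncblock} now gives $L(\theta,\eta)\le\lambda$. With \eqref{genupper} and \eqref{fekete} this proves \eqref{twoformula}. In finite dimension $L=L_m$ for large $m$, which gives the last statement of Theorem \ref{thmtwo}.

For Theorem \ref{thmmain}, the bound $G_N\le\Lambda(K;\brho)^N$ follows from \eqref{GU}, \eqref{genupper} and Lemma \ref{diagnu}. By \eqref{posformula} we can replace \eqref{truncblock} with $X_m\le\lambda D^{(m)}$, where $\eta^{(m)}=\theta^{(m)}$. The same passage to the limit gives $\brho^{\theta/2}K\brho^{\theta/2}\le\lambda D$ with $D\in\cD_\theta$. Hence $\Lambda(K;\brho)=\lambda$, and this value is attained.\qed

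\section{Large deviations of the quantum transport cost}\label{sec:ldp}
Let $C\ge0$ be a selfadjoint operator on $\cH$. It may be unbounded, as is the quadratic cost of \cite{GMP16}. Measure $C$ on each of $N$ copies, and let $E_N(t)$ be the projection for the event that the average outcome is at most $t$. For a tuple $\brho$ of states put
\begin{equation*}
p_N(t)=\sup_{\omega\in\Gamma^Q(\brho^{\otimes N})}\tr\omega E_N(t),\qquad t_*=\inf\{t:\ p_1(t)>0\}.
\end{equation*}
The product coupling shows that the range of $\brho^0$ lies in the spectral subspace of $C$ for $[t_*,\infty)$. Hence $p_N(t)=0$ for all $N$ when $t<t_*$. The main result of this section treats $t>t_*$.

\begin{theorem}\label{thmldp}
Let $t>t_*$ and
\begin{equation*}
I(t)=\sup_{\beta\ge0}\big(-\beta t-\log\Lambda(e^{-\beta C};\brho)\big).
\end{equation*}
\begin{enumerate}[(a)]
\item We have $p_N(t)\le e^{-NI(t)}$ for all $N$, and $\lim_{N\to\infty}-\frac1N\log p_N(t)=I(t)$.
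\item If $\cH$ is finite-dimensional, then $I(t)>0$ if and only if $t<\rT^Q_C(\brho)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Lambda(\beta)=\Lambda(e^{-\beta C};\brho)$. Since $\Lambda(0)=1$, we have $I(t)\ge0$.

(a) The inequality $E_N(t)\le e^{N\beta t}(e^{-\beta C})^{\otimes N}$ and Theorem \ref{thmmain} give the first statement. Let $J(s)=\inf_N\big(-\frac1N\log p_N(s)\big)$, so that $J(t)\ge I(t)$. The function $J$ is nonincreasing, and $J=\infty$ on $(-\infty,t_*)$. We have
\begin{equation*}
E_N(s)\otimes E_M(s')\le E_{N+M}\Big(\frac{Ns+Ms'}{N+M}\Big).
\end{equation*}
It follows that on $(t_*,\infty)$ the infimum defining $J$ is a finite limit, and that $J$ is midpoint convex there. Being monotone, it is convex there. So there is $\beta\ge0$ with
\begin{equation}\label{subgrad}
J(s)+\beta s\ge J(t)+\beta t
\end{equation}
for all $s>t_*$. This extends to $s=t_*$ by monotonicity, and it is trivial for $s<t_*$.

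If $\beta=0$, then $J(t)\le J(s)\le-\log p_1(s)$, which tends to $0$ as $s\to\infty$. Hence $J(t)\le I(t)$. If $\beta>0$, then for every positive integer $R$,
\begin{equation*}
(e^{-\beta C})^{\otimes N}\le\sum_{k=1}^{NR}e^{-\beta(k-1)}E_N(k/N)+e^{-\beta NR}\,\I.
\end{equation*}
By \eqref{subgrad}, the expectation of the right side in any coupling is at most
\begin{equation*}
NR\,e^{\beta}e^{-N(J(t)+\beta t)}+e^{-\beta NR}.
\end{equation*}
Choose $R$ with $\beta R>J(t)+\beta t$. Theorem \ref{thmmain} gives $\log\Lambda(\beta)\le-J(t)-\beta t$. Again $J(t)\le I(t)$.

(b) An optimal coupling and Jensen's inequality give $\Lambda(\beta)\ge\exp(-\beta\rT^Q_C(\brho))$. So $I(t)=0$ for $t\ge\rT^Q_C(\brho)$.

Let $t<\rT^Q_C(\brho)$. By semidefinite duality, $\rT^Q_C(\brho)$ is the supremum of $\sum_j\tr\rho_jH_j$ over Hermitian $H_j$ with $\sum_jH_j\le C$, where $H_j$ acts on the $j$-th factor. There is no duality gap, because this constraint is strictly feasible; see \cite[Theorem 3.2]{CEFZ} for $d=2$. Choose such $H_j$ with $a=\sum_j\tr\rho_jH_j>t$. As $\beta\downarrow0$,
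\begin{equation*}
e^{-\beta C}\le\I-\beta\sum_jH_j+O(\beta^2)\,\I\le\big(1+O(\beta^2)\big)\otimes_je^{-\beta H_j}.
\end{equation*}
Take $\theta_j=1/d$. Then
\begin{equation*}
\big\|\rho_j^{1/(2d)}e^{-\beta H_j}\rho_j^{1/(2d)}\big\|_d^d=\tr\big(\rho_j^{1/d}e^{-\beta H_j}\big)^d=1-d\beta\tr\rho_jH_j+O(\beta^2).
\end{equation*}
Hence $\log\Lambda(\beta)\le-\beta a+O(\beta^2)$, and a small $\beta>0$ shows that $I(t)>0$.
\end{proof}

\section{Fidelity and the symmetric cost for $d$-partite systems}\label{sec:dpar}
In this section the spaces are finite-dimensional. When $K$ is the identity or a permutation of the factors, the function $L$ has a closed form. For tuples $\brho,\bsig$ of states on the same spaces define
\begin{equation*}
\rM(\brho,\bsig)=\min_{\theta,\eta\in\Pi_d}\ \prod_{j=1}^d\big\|\rho_j^{\theta_j/2}\sigma_j^{\eta_j/2}\big\|_{2/(\theta_j+\eta_j)}.
\end{equation*}
The main results of this section are Theorems \ref{thmuhl} and \ref{thmCB}.

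\subsection{Uhlmann's theorem with several marginals}
Uhlmann's theorem \cite{Uh76} gives the largest fidelity between two states when one marginal of each is prescribed. The next theorem allows $d$ marginals.

\begin{theorem}\label{thmuhl}\
\begin{enumerate}[(a)]
\item Let $f_N$ be the maximum of $\sqrt{\rF(\omega,\omega')}$ over $\omega\in\Gamma^Q(\brho^{\otimes N})$ and $\omega'\in\Gamma^Q(\bsig^{\otimes N})$. Then $f_N\le\rM(\brho,\bsig)^N$ for all $N$, and $\lim_{N\to\infty}f_N^{1/N}=\rM(\brho,\bsig)$.
\item If $\rho_j=\rho$ and $\sigma_j=\sigma$ for all $j$, then
\begin{equation}\label{zfid}
\rM(\brho,\bsig)=\tr\big(\rho^{1/(2d)}\sigma^{1/d}\rho^{1/(2d)}\big)^{d/2}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $f_N=U_N(\I;\brho,\bsig)$. Let $p_j=2/(\theta_j+\eta_j)$. By Theorem \ref{thmtwo} it is enough to show that
\begin{equation*}
\nu_{\theta,\eta}(\otimes_jX_j)=\prod_j\|X_j\|_{p_j}
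\end{equation*}
for all square matrices $X_j$. We may assume that $\|X_j\|_{p_j}=1$.

If $p_j=\infty$, put $D_j=D'_j=\I$. Otherwise take a singular value decomposition $X_j=W\Sigma W'^\dagger$, and put $D_j=W\Sigma^{p_j\theta_j}W^\dagger$ and $D'_j=W'\Sigma^{p_j\eta_j}W'^\dagger$. Then $\otimes_jD_j\in\cD_\theta$ and $\otimes_jD_j'\in\cD_\eta$, and $X_j=D_j^{1/2}V_jD_j'^{1/2}$ with contractions $V_j$. By (F3), $\nu_{\theta,\eta}(\otimes_jX_j)\le1$.

Conversely, let $\lambda,D,D'$ be admissible in the definition of $\nu_{\theta,\eta}(\otimes_jX_j)$. For $\varepsilon>0$ put $V_j=(D_j+\varepsilon\I)^{-1/2}X_j(D'_j+\varepsilon\I)^{-1/2}$. By (F3), $\prod_j\|V_j\|_\infty\le\lambda$. By H\"older's inequality,
\begin{equation*}
1=\|X_j\|_{p_j}\le\|D_j+\varepsilon\I\|_{1/\theta_j}^{1/2}\,\|V_j\|_\infty\,\|D'_j+\varepsilon\I\|_{1/\eta_j}^{1/2}.
\end{equation*}
Multiplying over $j$ and letting $\varepsilon\to0$ gives $\lambda\ge1$.

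(b) The function $L$ is log-convex or identically zero. It is invariant under simultaneous permutations of the coordinates of $\theta$ and $\eta$. So it is minimal at $\theta_j=\eta_j=1/d$, where it equals $\|\rho^{1/(2d)}\sigma^{1/(2d)}\|_d^d$.
\end{proof}

The right side of \eqref{zfid} is the $\alpha$-$z$ R\'enyi quantity of \cite{AD15} with $\alpha=1/2$ and $z=d/2$. An operational meaning of these quantities for flat and related states was found in \cite{VTH25}. Theorem \ref{thmuhl} gives one for arbitrary states, at these values of the parameters. For $d\ge2$, the choice $\theta=\eta=(\frac12,\frac12,0,\ldots,0)$ shows that \eqref{zfid} is at most $\tr\rho^{1/2}\sigma^{1/2}$. This is less than $\sqrt{\rF(\rho,\sigma)}$ unless $\rho$ and $\sigma$ commute. Thus \eqref{zfid} gives the exact asymptotic size of the loss of fidelity that underlies the no-broadcasting theorem \cite{BCFJS96}.

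\subsection{The cost defined by the symmetric subspace}
Let $d\ge2$ and $\rho_1,\ldots,\rho_d\in\Omega_n$. Following \cite[Section 7]{CEFZ}, denote by $C^B$ the projection on the orthogonal complement of the symmetric tensors in a $d$-fold tensor power. Here we use it on $((\C^n)^{\otimes N})^{\otimes d}$. For a permutation $\pi$ of $[d]$ let $\brho_\pi=(\rho_{\pi(1)},\ldots,\rho_{\pi(d)})$.

\begin{theorem}\label{thmCB}
Write $\rT^Q_{C^B}(\brho^{\otimes N})=1-\frac1{d!}-\varepsilon_N$, and let $\rM_*=\max_{\pi\ne\mathrm{id}}\rM(\brho,\brho_\pi)$. Then
\begin{equation*}
0\le\varepsilon_N\le\rM_*^N,\qquad\limsup_{N\to\infty}\varepsilon_N^{1/N}=\rM_*.
\end{equation*}
If all $\rho_j$ are positive definite, then the upper limit is a limit.
\end{theorem}
\begin{proof}
Let $S_\pi$ be the unitary that permutes the factors of $(\C^n)^{\otimes d}$ so that $(S_\pi\omega S_\pi^\dagger)_j=\omega_{\pi(j)}$. Then $U_N(S_\pi;\brho,\brho)=U_N(\I;\brho,\brho_\pi)$, and Theorem \ref{thmuhl} applies to this quantity. For a positive operator $\omega$ on $N$ copies put
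\begin{equation*}
c_\pi(\omega)=\tr S_\pi^{\otimes N}\omega,\qquad g(\omega)=\sum_{\pi\ne\mathrm{id}}c_\pi(\omega).
\end{equation*}
Each $c_\pi$ is multiplicative under tensor products, and $g$ is real. Since $\I-C^B=\frac1{d!}\sum_\pi S_\pi^{\otimes N}$, the number $d!\,\varepsilon_N$ is the maximum of $g$ on $\Gamma^Q(\brho^{\otimes N})$.

On a product of pure states with Gram matrix $G$, the value of $g$ is $\operatorname{per}G-1$. This is nonnegative by Marcus's inequality, which states that $\operatorname{per}G\ge\prod_jG_{jj}$ for $G\ge0$ \cite{Mar63}. By linearity $g\ge0$ on all products of positive operators. Hence $\varepsilon_N\ge0$, and Lemma \ref{subc}(a) gives
\begin{equation}\label{gsub}
d!\,\varepsilon_N\ge g(\omega)\qquad\text{for all }\omega\in\Gle(\brho^{\otimes N}).
\end{equation}
For a coupling $\omega$ we have $|c_\pi(\omega)|\le u_{S_\pi^{\otimes N}}(\omega,\omega)\le\rM(\brho,\brho_\pi)^N$. This proves $\varepsilon_N\le\rM_*^N$.

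Assume that $\rM_*>0$. Fix $\pi\ne\mathrm{id}$ that attains it, and write $U_N=U_N(S_\pi;\brho,\brho)$. Choose subcouplings $\omega',\omega''$ and a unitary $W$ with $\tr\omega'^{1/2}S_\pi^{\otimes N}\omega''^{1/2}W=U_N$. Let $X_k=\frac12(\omega'^{1/2}+\mathrm i^k\omega''^{1/2}W)$. Then
\begin{equation*}
X_kX_k^\dagger\le\tfrac12(\omega'+\omega''),\qquad\sum_{k=0}^3\mathrm i^{-k}c_\pi(X_kX_k^\dagger)=U_N.
\end{equation*}
So there is $\omega^{(N)}\in\Gle(\brho^{\otimes N})$ with $|c_\pi(\omega^{(N)})|\ge U_N/4$.

Fix $N$. By Dirichlet's theorem on simultaneous approximation, there are infinitely many $k$ such that $\mathrm{Re}\big(c_\kappa(\omega^{(N)})^k\big)\ge\frac12|c_\kappa(\omega^{(N)})|^k$ for every permutation $\kappa$. Applying \eqref{gsub} to $(\omega^{(N)})^{\otimes k}$ gives $d!\,\varepsilon_{Nk}\ge\frac12(U_N/4)^k$ for these $k$. Hence the upper limit is at least $(U_N/4)^{1/N}$, which tends to $\rM_*$.

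Finally let all $\rho_j$ be positive definite. The case $n=1$ is trivial. Otherwise fix $k$ with $n^k\ge d$ and orthonormal vectors $e_1,\ldots,e_d\in(\C^n)^{\otimes k}$. For $|z|=1$ let $e=\otimes_je_j$ and $x=e+zS_\pi^{\otimes k}e$. The vectors $S_\kappa^{\otimes k}e$ are orthonormal, so
\begin{equation*}
c_\kappa(|x\rangle\langle x|)=\bar z\,\delta_{\kappa,\pi}+z\,\delta_{\kappa,\pi^{-1}}\qquad\text{for }\kappa\ne\mathrm{id}.
\end{equation*}
There is $a>0$, independent of $z$, with $a|x\rangle\langle x|\in\Gle(\brho^{\otimes k})$. Let $z$ be the phase of $c_\pi(\omega^{(N)})$. Then \eqref{gsub} gives
\begin{equation*}
d!\,\varepsilon_{N+k}\ge g\big(\omega^{(N)}\otimes a|x\rangle\langle x|\big)=2a|c_\pi(\omega^{(N)})|\ge aU_N/2
\end{equation*}
for every $N$. Hence $\varepsilon_N^{1/N}\to\rM_*$.
\end{proof}

For $d=2$ we have $2\varepsilon_N=\rF_S(\rho_1^{\otimes N},\rho_2^{\otimes N})$, so Theorem \ref{thmswap} gives $\rM_*=\rQ(\rho_1,\rho_2)$. The minimum defining $\rM_*$ is then attained at $\theta=(s,1-s)$ and $\eta=(1-s,s)$, where $s$ minimizes $\rQ_s$. In this sense the parameter in the Chernoff bound is the weight that the dual transport problem assigns to the first marginal.

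\end{document}
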